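# A Network Splitting Method of Nearly Linear Cost for Eddy Current Control on Graded or Resolving Maximum-Angle Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Edge singularities call for tetrahedra of very large aspect ratio, but the standard cost estimates for eddy current solvers assume shape-regular meshes. We study time-periodic eddy current control with distributed control and observation, constant conductivity and reluctivity of bounded contrast. It is discretized by lowest-order edge elements on a Lipschitz polyhedron with connected boundary. The mesh satisfies the maximum angle condition, and its size is below a threshold that depends only on the domain. In addition, either it resolves the length scale of the problem, or each element has volume comparable to that of its patch. We construct a network splitting (NS) iteration that solves only scalar diagonally dominant systems. For $n$ tetrahedra with shortest edge $h_{\min}$, it reaches relative accuracy $\delta$ in an expected $O(n\log^c(1/h_{\min})\log(1/\delta))$ operations. No bound on the aspect ratios is needed, and in the second case the estimate is uniform over all frequencies and regularization parameters. We also prove that the Hiptmair–Xu preconditioner is not robust on these meshes with any additive block smoother of bounded block size and overlap.

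**Keywords:** eddy current optimal control; splitting iteration; preconditioner; edge elements; anisotropic meshes; electrical networks

## 1. Introduction

The time-periodic eddy current control problem asks for a state $y$ and a control $u$, of period $2\pi/\omega$, that minimize

$$\frac12\int_0^{2\pi/\omega}\!\!\int_\Omega\big(|y-y_d|^2+\beta|u|^2\big)\,dx\,dt$$

subject to

$$\sigma\partial_ty+\operatorname{curl}(\nu\operatorname{curl}y)+\varepsilon y=u\quad\text{in }\Omega,$$

with zero tangential trace of $y$ on $\Gamma=\partial\Omega$. Throughout, $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron and $\Gamma$ is connected. The conductivity $\sigma>0$ is constant, $1\le\nu\le\bar\nu$, $\beta>0$ and $\varepsilon\ge0$.

Let $y_d$ be time-harmonic. Let $V_h\subset H_0(\operatorname{curl})$ be the lowest-order Nédélec space on a conforming mesh of $n$ tetrahedra. With $\tilde\omega=\sigma\omega$, the discrete optimality system is

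$$\mathcal A\mathbf x=\begin{bmatrix}M&-\sqrt\beta(K-i\tilde\omega M)\\ \sqrt\beta(K+i\tilde\omega M)&M\end{bmatrix}\begin{bmatrix}y\\-\sqrt\beta u\end{bmatrix}=\begin{bmatrix}My_d\\0\end{bmatrix}=\mathbf b.\tag{1}$$

Here $M$ is the mass matrix, and the stiffness matrix $K$ includes $\varepsilon M$. We put

$$\tau_0=\sqrt{\tilde\omega^2+1/\beta},\qquad \tau=\tau_0+\varepsilon,\qquad H=K+\tau_0M.$$

Many methods for (1) descend from the Hermitian and skew-Hermitian splitting of 2003 [2]. In 2012, Kolmbauer and Langer [3] gave a parameter-robust block diagonal preconditioner. The PMHSS iteration [4] followed in 2013, the block alternating splitting [5] in 2015, and the preconditioners of Axelsson and Liang [6] in 2019. These methods reduce the block system to solves with matrices such as $H$. In 2021, Li, Shao and Li [1] introduced the three-block splitting (TBS). Their convergence bound involves the mesh only through the eigenvalues of $M$, and they note that it tends to one as an eigenvalue tends to zero. On anisotropic meshes it degenerates for every choice of their parameter (Section 4). This raises the question of whether (1) can be solved cheaply on such meshes at all.

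Anisotropic meshes are the established way to recover convergence rates near re-entrant edges [10,11]. However, the multigrid theory for $H$ [7,8] and the auxiliary space theory of Hiptmair and Xu [9] assume shape regularity. Börm [12] treated aligned anisotropy on two-dimensional tensor grids. Napov and Perrussel [13] proved two-level bounds on stretched Cartesian grids without the mass term. Boon and Nilsson [14] tested nodal auxiliary spaces on virtual elements of high aspect ratio. In 2025, Tuminaro and Glusa [15] still listed stretched meshes among the robustness problems of $H(\operatorname{curl})$ solvers. We know of no published nearly linear bound for $H$ on unstructured anisotropic tetrahedral meshes.

This paper proves such a bound. Let $h$ and $h_{\min}$ be the longest and shortest edge lengths, and let $J=1+|\ln h_{\min}|$. We always assume $h\le h_0$, with $h_0$ depending only on $\Omega$, together with the following condition.

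- **(MA)** Every tetrahedron has three edges whose unit directions have determinant of modulus at least $\vartheta>0$.

This follows from the maximum angle condition [19]. For a fixed $\gamma\ge1$, we also assume **one** of the following.

- **(RES)** The mesh is *resolving*: $\tau h^2\le\gamma$.
- **(GR)** The mesh is *graded*: the elements that meet an element $T$ have total volume at most $\gamma|T|$.

Condition (RES) allows arbitrary vertex degrees and arbitrary jumps in element size. Condition (GR) allows all $\beta$, $\omega$ and $\varepsilon$. Neither bounds the aspect ratios. In both cases we solve (1) to relative accuracy $\delta$ in an expected $O(nJ^c\log(1/\delta))$ operations.

We use the outer iteration of [4], a rotation of the blocks as in [5], and the auxiliary space framework of [9]. Scalar finite element systems were reduced to diagonally dominant ones in [16]. Dual graphs and collapses were used for unweighted 1-Laplacians in [17]. The main new ingredients are a rigidity property of maximum-angle meshes (Lemma 4), a regular decomposition that needs no bound on aspect ratios (Lemma 5), and smoothers made of electrical networks (Lemmas 3 and 6).

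Section 2 gives the NS iteration and its convergence. Section 3 constructs the NS preconditioner and bounds its spectrum and cost. Section 4 contains examples, and Section 5 concludes.

## 2. NS Iteration Method

Define

$$S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Q=\frac1{\tau_0}\begin{bmatrix}i\tilde\omega&\beta^{-1/2}\\-\beta^{-1/2}&-i\tilde\omega\end{bmatrix},\qquad P=\frac{(I-Q)S^{-1}}{2\sqrt\beta}.$$

Then $Q^*=-Q$, $Q^2=-I$ and $\mathcal A=\sqrt\beta(S\otimes I)(I\otimes K+\tau_0Q\otimes M)$. This gives the splitting

$$(P\otimes I)\mathcal A=\tfrac12\,I\otimes H+\tfrac12\,Q\otimes(\tau_0M-K).\tag{2}$$

**NS Iteration Method.** Let $B$ be the symmetric positive definite matrix of Section 3, and let $[\lambda_-,\lambda_+]\subset(0,\infty)$ contain the spectrum of $BH$. Let $B_m$ denote $m=\lceil2\sqrt{\lambda_+/\lambda_-}\,\rceil$ Chebyshev steps for $H$, preconditioned by $B$ and started from zero. From any $\mathbf x^{(0)}$, repeat Algorithm 1.

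**Algorithm 1.**

1. Compute $\mathbf r=(P\otimes I)(\mathbf b-\mathcal A\mathbf x^{(j)})$.
2. Set $\mathbf x^{(j+1)}=\mathbf x^{(j)}+(I\otimes B_m)\mathbf r$.

**Theorem 1 (Convergence theorem).** *Each step reduces the error in the $I\otimes H$ norm by a factor of at most $0.8$.*

**Proof.** Since $-H\preceq\tau_0M-K\preceq H$, equation (2) gives
$$\mathcal Z:=(P\otimes H^{-1})\mathcal A=\tfrac12(I+\mathcal S),$$
where $\mathcal S$ is skew-adjoint with norm at most one in the $I\otimes H$ inner product. Hence $\mathcal Z$ and $I-\mathcal Z$ have norm at most $1/\sqrt2$. The Chebyshev estimate gives $\|I-B_mH\|_H\le2e^{-4}<1/8$. The iteration matrix is $I-\mathcal Z+(I\otimes(I-B_mH))\mathcal Z$, so its norm is at most $9/(8\sqrt2)<0.8$. □

## 3. NS Preconditioner

Constants in $\lesssim$, $\approx$ and $O(\cdot)$, and generic constants $C$, depend only on $\Omega,\bar\nu,\vartheta,\gamma$. Fields are real and are extended by zero outside $\Omega$. Unmarked norms of fields are $L^2$ norms, and $\mathbb B(x,s)$ is a ball. We write $I_h$ for piecewise linear interpolation and $W_h$ for the continuous piecewise linear functions that vanish on $\Gamma$. The quadratic form of $H$ is equivalent to

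$$E(v)=\|\operatorname{curl}v\|^2+\tau\|v\|^2.$$

We use three known facts about Lipschitz domains.

**(F1)** [20, Lemma 2.2, rescaled] There are a smooth compactly supported field $k$ and a number $s_0\in(0,1]$ such that
$$x+s(k(x')+\zeta)\notin\bar\Omega\quad\text{for }x\in\Gamma,\ |x-x'|\le s_0,\ |\zeta|\le1,\ 0<s\le s_0.$$

**(F2)** [21] Since $\Gamma$ is connected, each $v\in H_0(\operatorname{curl})$ equals $z+\nabla\phi$ with $\phi\in H^1_0$ and $\|z\|\lesssim\|\operatorname{curl}v\|$.

**(F3)** [22] Let $O$ have diameter $\lesssim\rho$ and be star-shaped with respect to a ball of radius $\gtrsim\rho$. Every divergence-free $\xi\in L^2(\mathbb R^3)^3$ supported in $\bar O$ is the curl of an $H^1$ field $z$ supported in $\bar O$, with $\|z\|\lesssim\rho\|\xi\|$.

Using Lipschitz charts, we decrease $s_0$ so that, for $\rho\le s_0$, each nonempty set $\Omega\cap\mathbb B(x,3\rho)$ lies in such a domain $O\subset\Omega$. We then fix

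$$h_0=s_0/5,\qquad\rho=\min\{\sqrt{\gamma/\tau},\,s_0\}.$$

### 3.1. Edge Values

Let $t_e$ be the unit direction of an edge $e$. Condition (MA) gives

$$|\zeta|\approx\max_{e\subset T}|\zeta\cdot t_e|\quad(\zeta\in\mathbb R^3),\qquad |T|\gtrsim h_{\min}^3.\tag{3}$$

Geodesic and Euclidean distances in $\bar\Omega$ are comparable, so (3) implies the following.

**(L)** If $|f(a)-f(b)|\le|a-b|$ on every edge $ab$, then $I_hf$ is $C$-Lipschitz on $\bar\Omega$.

For $v\in V_h$, let $v_{ab}$ be its line integral from $a$ to $b$, with $v_{aa}=0$. On an element, $v(x)=v_0+\frac12\xi\times x$, where $\xi=\operatorname{curl}v$. For two of its edges $e=ab$ and $f=cd$, it follows that

$$D_{ef}v:=v_{ac}-v_{ad}-v_{bc}+v_{bd}=\tfrac12\,\xi\cdot\big((b-a)\times(d-c)\big).$$

If $e$ and $f$ are adjacent, this is, up to sign, the flux of $\xi$ through their face. If they are opposite, it is, up to sign, the total outward flux through the two faces containing $e$. Summing over ordered pairs of edges, define

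$$q_T(v)=|T|\sum_{e,f\subset T}\frac{|f|^{-2}+\tau}{|e|^2}|D_{ef}v|^2,\qquad \|v\|_D^2=\sum_T|T|\sum_{e\subset T}\frac{|v_e|^2}{|e|^2},$$

$$E_T^+(v)=q_T(v)+|T|\sum_{e\subset T}(|e|^{-2}+\tau)\frac{|v_e|^2}{|e|^2}.$$

Let $q$ and $E^+$ be the sums over $T$. Note that $q$ vanishes on gradients.

Let $L_0$ and $L_\tau$ be the matrices on $W_h$ of the forms

$$\|\nabla p\|_D^2\qquad\text{and}\qquad\|\nabla p\|_D^2+\tau\sum_T|T|\sum_{a\in T}p(a)^2.$$

Both are symmetric and diagonally dominant (SDD). For $\Psi\in W_h^3$, define a damped interpolant by

$$(\Pi_\tau\Psi)_{ab}=\frac{(\Psi(a)+\Psi(b))\cdot(b-a)}{2(1+\tau|b-a|^2)}.\tag{4}$$

**Lemma 1.** *Under (MA),*

$$\|\xi\|_T^2\approx|T|\sum_{e,f}\frac{|D_{ef}v|^2}{|e|^2|f|^2},\qquad\|v\|_T^2\approx|T|\sum_e\frac{|v_e|^2+\sum_f|D_{ef}v|^2}{|e|^2}.\tag{5}$$

*Hence $E\approx q+\tau\|\cdot\|_D^2\le E^+$. Moreover, $E(\Pi_\tau\Psi)\lesssim\|\Psi\|_{L_\tau}^2$.*

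**Proof.** The first equivalence follows from $|\xi|\approx\max_f|\xi\times t_f|$ and (3). For the second, $\|v\|_T^2\approx|T|\max_a|v(a)|^2$ because $v$ is affine. We have $v_e/|e|=v(a)\cdot t_e$ at an endpoint $a$ of $e$. For $f=cd$, we have $|v(c)-v(d)|\approx\max_e|D_{ef}v|/|e|$. Another application of (3) gives the claim.

On $T\times T$, let $\Phi(x,y)$ be the right side of (4) with $a,b$ replaced by $x,y$. The $j$th derivative of $x/(1+\tau|x|^2)$ is $O(\tau^{(j-1)/2})$. Thus

$$\sqrt\tau|\nabla_x\Phi|+|\nabla_x\nabla_y\Phi|\lesssim m_T:=|\nabla\Psi|+\sqrt\tau\max_T|\Psi|.$$

This gives $q_T(\Pi_\tau\Psi)\lesssim|T|m_T^2$. Also $\sqrt\tau|(\Pi_\tau\Psi)_e|\le|e|m_T$. By (3), $\sum_T|T|m_T^2\lesssim\|\Psi\|_{L_\tau}^2$. □

### 3.2. Construction

A *network* is a graph whose arcs have positive resistances $r_j$. A *circulation* $\varphi$ is a flow conserved at every node, and its *power* is $\sum_jr_j\varphi_j^2$. Our nodes are tetrahedra and our arcs are faces.

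To *split* $T$ along opposite edges $e,f$, we replace it by two nodes. One is attached to the faces containing $e$ and the other to the faces containing $f$. They are joined by an inner arc of resistance $|T|(|e|^{-2}|f|^{-2}+\tau)$. This arc represents the four-term expression $D_{ef}$.

In each of the two cases we define a space $X$, a positive definite quadratic form $\mathcal P$ on it, and a map $\mathcal R:X\to V_h$. Lemmas 3 and 6 show that the definitions make sense.

**Resolving meshes.** For $x_i\in\rho\mathbb Z^3$, let $\mathcal T_i$ consist of the elements that meet $\mathbb B(x_i,2\rho)$. A face shared by $T,T'\in\mathcal T_i$ is an arc. Its resistance is $(|T|+|T'|)/(|e||f|)^2$, where $e,f$ are its two shortest sides. If two opposite edges of an element are both shorter than the other four, we split the element along them.

Let $X$ be the direct sum of the circulation spaces and let $\mathcal P$ be the total power. A circulation on $\mathcal T_i$ gives the face fluxes of a piecewise constant field $\xi_i$ that is divergence-free in $\mathbb R^3$. Define $\mathcal R\varphi$ as the field in $V_h$ of least $D$-norm whose curl is $\sum_i\xi_i$.

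**Graded meshes.** Here we localize the two endpoints of an edge separately. Put $\mu=1/(100\|k\|_\infty)$, noting that $\|k\|_\infty>1$ by (F1). An index $\alpha=(L,o,o')$ consists of $L\in2^{\mathbb Z}$ and points $o,o'\in\mu L\mathbb Z^3$ with $L/2\le|o-o'|\le3L$. Set

$$U=\mathbb B(o,4\mu L),\qquad U'=\mathbb B(o',4\mu L),\qquad\varkappa=L^{-2}+\tau.$$

By normalizing products of bump functions, choose $\theta_\alpha$ supported in $\mathbb B(o,2\mu L)\times\mathbb B(o',2\mu L)$ such that

$$|\nabla^j\theta_\alpha|\lesssim L^{-j}\quad(j\le2),\qquad\sum_\alpha\theta_\alpha(x,y)^2=\tfrac12\quad(x\ne y).\tag{6}$$

Let $\mathcal E_\alpha$ be the set of edges from $U$ to $U'$, and let $\mathcal T_\alpha$ be the set of elements containing such an edge. Each element lies in $O(1)$ of the sets $\mathcal T_\alpha$. For a function $\psi$ on $\mathcal E_\alpha$ that vanishes on boundary edges, let $\Theta_\alpha\psi\in V_h$ have the values $\theta_\alpha(a,b)\psi_{ab}$ on $\mathcal E_\alpha$ and zero on all other edges. Define

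$$\begin{aligned}g_T(\psi)={}&\varkappa|T|\Big(\sum\frac{\psi_{ab}^2}{L^2}+\sum\frac{(\psi_{ab}-\psi_{a'b})^2}{|a-a'|^2}+\sum\frac{(\psi_{ab}-\psi_{ab'})^2}{|b-b'|^2}\Big)\\&+|T|\sum\frac{(\psi_{ab}-\psi_{a'b}-\psi_{ab'}+\psi_{a'b'})^2}{|a-a'|^2|b-b'|^2}.\end{aligned}$$

The sums run over vertices $a\ne a'$ of $T$ in $U$ and $b\ne b'$ of $T$ in $U'$. Put $g_\alpha=\sum_{T\in\mathcal T_\alpha}g_T$. Call $T$ a *spindle* if it has two vertices in each ball.

*Indices without spindles.* The last sum is empty, so $g_\alpha$ has an SDD matrix. Let $X_\alpha$ be the space of the functions $\psi$, with $\mathcal P_\alpha=g_\alpha$ and $\mathcal R_\alpha=\Theta_\alpha$.

*Indices with a spindle.* Choose a plane $\Sigma$ that contains no vertex and separates $U$ from $U'$ at distance $\gtrsim L$ from both. If $\mathcal E_\alpha$ contains a boundary edge, choose $\Sigma$ parallel to $k(o)$. A face $F$ that meets $\Sigma$ has two cut edges and one uncut edge $e_F$.

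The nodes are the elements of $\mathcal T_\alpha$. The arcs are the interior faces $F=T\cap T'$ that contain an edge of $\mathcal E_\alpha$, with resistance $\varkappa(|T|+|T'|)/|e_F|^2$. Each spindle is split along its two uncut edges. Let $X_\alpha$ be the circulation space and let $\mathcal P_\alpha$ be the power.

Draw each face arc in $\Sigma$, from the centroid of $T\cap\Sigma$ through the midpoint of $F\cap\Sigma$ to the centroid of $T'\cap\Sigma$. A circulation $\varphi$ becomes a real linear combination of closed curves. For every cut edge $e$, let $\psi_e$ be its winding number about the point $e\cap\Sigma$. Set $\mathcal R_\alpha\varphi=\Theta_\alpha\psi$.

Finally, put $X=\bigoplus X_\alpha$, $\mathcal P=\sum\mathcal P_\alpha$ and $\mathcal R=\sum\mathcal R_\alpha$.

**The preconditioner.** Let $G:W_h\to V_h$ be the gradient. In either case, the NS preconditioner is

$$B=\tau^{-1}GL_0^{-1}G^T+\Pi_\tau(I_3\otimes L_\tau^{-1})\Pi_\tau^T+\mathcal R\mathcal P^{-1}\mathcal R^T.\tag{7}$$

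**Algorithm 2.** Given $r$, compute $Br$ as follows.

1. Solve $\tau L_0p=G^Tr$ and $(I_3\otimes L_\tau)\Psi=\Pi_\tau^Tr$.
2. On each network, represent the functional $\mathcal R^Tr$ by a vector $f$ on the arcs. With incidence matrix $\partial$ and $\mathcal C=\operatorname{diag}(1/r_j)$, compute
$$\varphi=\mathcal Cf-\mathcal C\partial^T(\partial\mathcal C\partial^T)^\dagger\partial\mathcal Cf.$$
3. In the graded case, obtain the remaining components of $\varphi$ by solving with $g_\alpha$ for the indices without spindles.
4. Return $Gp+\Pi_\tau\Psi+\mathcal R\varphi$.

The matrix $\partial\mathcal C\partial^T$ is a graph Laplacian, so all these systems are SDD. Their total size is $O(n)$.

### 3.3. A Smoothing Identity

For a continuous field $Z$ that vanishes on $\Gamma$, let $\Pi Z\in V_h$ have the same edge integrals. With $C_0=1+\|k\|_\infty$, put

$$A_sg(x)=s^{-3/2}\|g\|_{L^2(\mathbb B(x,C_0s))},\qquad[\![g]\!]^2=\sum_T|T|\,\|g\|_{L^\infty(T)}^2.$$

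Then $\|\Pi Z\|_D\lesssim[\![Z]\!]$. By Fubini's theorem, $\|A_sg\|\lesssim\|g\|$ for all $s$, and $[\![A_sg]\!]\lesssim\|g\|$ for $s\ge h$.

**Lemma 2.** *Let $v\in V_h$ and $z\in H_0(\operatorname{curl})$ have the same curl $\xi$. There are $p\in W_h$ and smooth fields $Z_0$ and $Y_s$, vanishing on $\Gamma$, such that*

$$v=\nabla p+\Pi Z,\qquad Z=Z_0-\int_0^\rho Y_s\,ds,$$

$$|Z_0|+\rho|\nabla Z_0|\lesssim A_\rho z,\qquad|Y_s|+s|\nabla Y_s|\lesssim A_s\xi.\tag{8}$$

**Proof.** We use the mollifier of [20]. Let $\langle\cdot\rangle$ denote an average over $|\zeta|<1$ with a smooth compactly supported density, and put $x_s=x+s(k(x)+\zeta)$. Define

$$\mathcal K_sv=\langle(I+s\nabla k)^Tv(x_s)\rangle,\qquad\pi_s=\langle v(x_s)\cdot(k+\zeta)\rangle,$$
$$Y_s=\big\langle(I+s\nabla k)^T\big(\xi(x_s)\times(k+\zeta)\big)\big\rangle.$$

The chain rule gives $\partial_s\mathcal K_sv=\nabla\pi_s+Y_s$ for smooth $v$, and density extends this to $H(\operatorname{curl},\mathbb R^3)$. The component $v\cdot t_e$ is continuous at the relative interior points of an edge $e$. By bounded convergence, the edge integrals of $\mathcal K_sv$ therefore tend to those of $v$ as $s\to0$.

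By (F2), $v-z=\nabla\phi$ with $\phi\in H_0^1$. Integrating in $s$ gives the identity with

$$Z_0=\mathcal K_\rho z,\qquad p=I_h\Big(\langle\phi(x_\rho)\rangle-\int_0^\rho\pi_s\,ds\Big).$$

All averages vanish on $\Gamma$ by (F1). For (8), take $x_s$ as the integration variable, differentiate the kernel and apply Cauchy–Schwarz. □

The *standard choice* of $z$ is $z=v$ if $\rho<s_0$, and the field from (F2) if $\rho=s_0$. In both cases,

$$\|z\|\lesssim\rho E(v)^{1/2},\qquad\tau\rho^2\le\gamma.\tag{9}$$

### 3.4. Resolving Meshes

Put $\Lambda=1+(1+\tau)h^2J^3$. Under (RES) we have $h\le\rho$ and $\Lambda\approx1+h^2J^3/\rho^2\lesssim J^3$.

**Lemma 3.** *Assume (MA) and (RES). Then $\mathcal R$ is well defined, and $E(\mathcal R\varphi)\lesssim\Lambda\mathcal P(\varphi)$. Every $v\in V_h$ equals $\nabla p+\mathcal R\varphi$ with*
$$\tau\|\nabla p\|_D^2+\mathcal P(\varphi)\lesssim\Lambda E(v).$$

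**Proof.** *Step 1: the power is equivalent to $\sum_i\|\xi_i\|^2$.* In the first formula of (5), adjacent pairs of edges give the face resistances. Let $e,f$ be opposite, with $|e|\le|f|$.

If a third edge has length at most $|f|$, then all edges have length at most $3|f|$. The term of $e,f$ is then bounded by the terms of the two faces containing $e$. Otherwise the element is split along $e,f$, and the inner arc gives this term. The extra $\tau$ in its resistance is harmless because $\tau\le\gamma h^{-2}$.

*Step 2: a Friedrichs inequality.* For $v,z,\xi$ as in Lemma 2, we claim that

$$\min_{p\in W_h}\|v-\nabla p\|_D\lesssim\|z\|+\rho\sqrt\Lambda\,\|\xi\|.\tag{10}$$

We use a form of the classical logarithmic trace estimate for edges. Let $e=ab\subset T$ and $\lambda=1-\lambda_a-\lambda_b$ in barycentric coordinates. Let $x\in T$ and $y\in e$ be independent and uniformly distributed. The point $(1-t)y+tx$ lies in $\{\lambda\le t\}$, and its density is at most $2t^{-2}/|T|$. Hence the means of a smooth field $Y$ over $e$ and $T$ satisfy

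$$|\bar Y_e-\bar Y_T|\lesssim\frac h{|T|}\int_T\frac{|\nabla Y|}\lambda.$$

Split this integral at $\lambda=h_{\min}^{3/2}$ and use $|\{\lambda\le t\}|\lesssim t^2|T|$. This gives

$$\|\Pi Y\|_D\lesssim\|Y\|+h\sqrt J\,\|\nabla Y\|+h\,h_{\min}^{3/2}\|\nabla Y\|_\infty.$$

By (3), $\|\xi\|_\infty\lesssim h_{\min}^{-3/2}\|\xi\|$. Thus (8) yields

$$\|\Pi Y_s\|_D\lesssim\min\{1+\sqrt J\,h/s,\ h_{\min}^{-3/2}\}\,\|\xi\|.$$

Use the second bound for $s\le h_{\min}^{5/2}$ and the first for larger $s$. The integral over $(0,\rho)$ is then $\lesssim(\rho+hJ^{3/2})\|\xi\|$. Also $\|\Pi Z_0\|_D\lesssim[\![A_\rho z]\!]\lesssim\|z\|$. This proves (10).

*Step 3: the upper bound.* Apply (F3) to each $\xi_i$ and add the potentials. Their supports have bounded overlap. We obtain $z\in H_0(\operatorname{curl})$ with $\operatorname{curl}z=\xi:=\sum_i\xi_i$ and

$$\|\xi\|^2+\rho^{-2}\|z\|^2\lesssim\mathcal P(\varphi).$$

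The field $\xi$ lies in the lowest-order Raviart–Thomas space. Commuting projections onto the finite element spaces exist on every fixed mesh [20], so $\xi\in\operatorname{curl}V_h$. No bound on these projections is needed. Hence $\mathcal R$ is well defined. By (5) and (RES), $E(\mathcal R\varphi)\lesssim\|\xi\|^2+\tau\|\mathcal R\varphi\|_D^2$, and (10) gives the bound.

*Step 4: the decomposition.* Write $v=\nabla p+v^0$ with $v^0$ $D$-orthogonal to $\nabla W_h$. Then $\tau\|\nabla p\|_D^2\lesssim E(v)$. By (5), (9) and (10), $\|v^0\|^2\lesssim\rho^2\Lambda E(v)$.

Let $\chi_i$ be the trilinear hat functions of the grid $\rho\mathbb Z^3$. Define $v^i_{ab}=\frac12(\chi_i(a)+\chi_i(b))v^0_{ab}$, so that $\sum_iv^i=v^0$. These are the values at pairs of vertices of

$$\tfrac12\big(I_h\chi_i(x)+I_h\chi_i(y)\big)\,v^0(x)\cdot(y-x).$$

On $T\times T$, the factor $v^0(x)\cdot(y-x)$ has gradients $-v^0(y)$ and $v^0(x)$. So the mixed derivative of the product is $\lesssim|\operatorname{curl}v|+\rho^{-1}\max_T|v^0|$. By (5) and bounded overlap, $\sum_i\|\operatorname{curl}v^i\|^2\lesssim\Lambda E(v)$. The fluxes of the fields $\operatorname{curl}v^i$ define $\varphi\in X$ with $\mathcal R\varphi=v^0$. □

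### 3.5. Graded Meshes

The next lemma shows that, under (MA), the local condition (GR) controls the mesh at every distance.

**Lemma 4.** *Assume (MA) and (GR). For all elements $T,T'$, all $s>0$ and all bounded $g$,*

$$\operatorname{diam}T'\lesssim\operatorname{diam}T+\operatorname{dist}(T,T'),\qquad[\![A_sg]\!]\lesssim[\![g]\!].$$

**Proof.** *Step 1: three lengths at each vertex.* By (GR), at most $\gamma$ elements share a vertex $a$, and their volumes are comparable. One of them, $T_a$, therefore has solid angle $\gtrsim1$ at $a$. Let its edges at $a$ have directions $t_1,t_2,t_3$ and lengths $l_1(a)\ge l_2(a)\ge l_3(a)$.

By (L), the gradient $\zeta$ of $I_h|\cdot-a|$ on $T_a$ is bounded, and $\zeta\cdot t_i=1$. So the simplex $\operatorname{conv}(0,t_1,t_2,t_3)$ contains all points of its cone within distance $1/|\zeta|$ of the origin. Hence $|\det(t_1,t_2,t_3)|\gtrsim1$. Thus $T_a$ has diameter $\approx l_1(a)$, shortest edge $\approx l_3(a)$ and volume $\approx l_1(a)l_2(a)l_3(a)$.

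The same holds for every element at $a$. Indeed, let $T$ have height $d$ over a face $F$. Applying (3) to the gradient of the apex's barycentric coordinate shows that the apex is within $Cd$ of a vertex of $F$. So $\operatorname{diam}T\approx\operatorname{diam}F+d$, and the shortest edge of $T$ is comparable to the smaller of $d$ and the shortest side of $F$. Two elements sharing $F$ have comparable heights, and the elements at $a$ are linked through shared faces.

In particular, $l_i(a)\approx l_i(b)$ for adjacent vertices. The width of $T$ is at most its shortest edge, and by (3) it is comparable to it. The semi-axes of the John ellipsoid of $T$ are therefore $\approx l_i(a)$ for each vertex $a$ of $T$. Hence

$$\sup_x|T\cap\mathbb B(x,s)|\lesssim\prod_i\min\{l_i(a),s\}.\tag{11}$$

*Step 2: for all vertices $a,b$,*

$$l_i(b)\lesssim r:=l_i(a)+|a-b|.\tag{12}$$

Apply (L) to the shortest-path distance from $a$. It shows that an edge path of length at most $C_1r$ joins $a$ to $b$.

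Fix a large constant $N$ and put $\ell_0=r$. Along the path, let $a_j$ be the first vertex with $\ell_j:=l_i(a_j)\ge N\ell_{j-1}$, and continue while such a vertex exists. By Step 1, $\ell_j\lesssim N\ell_{j-1}$. It therefore suffices to bound the number of selected vertices.

There is an edge $a_jc_j$ of length $\ell_j$, with direction $d_j$. For $j<j'$, let $f=\operatorname{dist}(\cdot,\{a_{j'},c_{j'}\})$. Then $I_hf$ vanishes on the whole edge $a_{j'}c_{j'}$, while $f(c_j)\ge\ell_j/2$ if $N$ is large. By (L),

$$\ell_j\lesssim|a_{j'}+\ell_jd_{j'}-c_j|\le\ell_j|d_{j'}-d_j|+2C_1r.$$

For large $N$ this forces $|d_{j'}-d_j|\gtrsim1$. Only $O(1)$ unit vectors can be separated in this way, which proves (12).

*Step 3: conclusion.* Let $\operatorname{dist}(T,T')\le s$, and let $a$ be a vertex of $T$. The interpolant of the distance to the vertex set of $T$ vanishes on $T$. By (L), it is at most $Cs$ at some point of $T'$, hence at some vertex $b$ of $T'$. So $b$ is within $Cs$ of a vertex of $T$, and (12) gives $l_i(b)\lesssim l_i(a)+s$. The case $i=1$ is the first assertion.

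For each such vertex $b$,

$$|T_b|\approx s^{-3}\prod_i\min\{l_i(b),s\}\prod_i(l_i(b)+s)\lesssim s^{-3}|T_b\cap\mathbb B(b,s)|\prod_i(l_i(a)+s).$$

Each element is $T_b$ for at most four vertices $b$. The sets $T_b\cap\mathbb B(b,s)$ lie in four balls of radius $Cs$. Summing over $b$, and using (GR) and (11), we obtain

$$\sup_x|T\cap\mathbb B(x,s)|\sum_{T':\,\operatorname{dist}(T,T')\le s}|T'|\lesssim s^3|T|.$$

Replace $s$ by $C_0s$, multiply by $s^{-3}\|g\|_{L^\infty(T)}^2$, and sum over $T$. This gives the second assertion. □

**Lemma 5.** *Assume (MA) and (GR). Every $v\in V_h$ equals $\nabla p+\Pi_\tau\Psi+w$ with*

$$\tau\|\nabla p\|_D^2+\|\Psi\|_{L_\tau}^2+E^+(w)\lesssim J^2E(v).$$

**Proof.** Apply Lemma 2 with the standard choice of $z$. Lemma 4 gives $[\![A_s\xi]\!]\lesssim\|\xi\|$. We also have $[\![A_\rho z]\!]\lesssim\|z\|$, because either $z=v$ is piecewise affine or $\rho=s_0\ge h$.

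Let $o_T(Z)=\max_{e\subset T}\operatorname{osc}_e(Z)/|e|$, where $\operatorname{osc}_e$ is the oscillation on $e$. By (8),
$$o_T(Y_s)\lesssim\frac{\sup_TA_s\xi}{\max\{s,h_{\min}\}}.$$
Minkowski's inequality and (9) give

$$\tau[\![Z]\!]^2\lesssim E(v),\qquad\sum_T|T|\,o_T(Z)^2\lesssim J^2E(v).$$

These estimates bound $\nabla p=v-\Pi Z$ and $\Psi:=I_hZ$ as required.

Put $w=\Pi Z-\Pi_\tau\Psi$. On an edge $e\subset T$, formula (4) gives both

$$|w_e|\le2|e|\sup_T|Z|\qquad\text{and}\qquad|w_e|\lesssim|e|^2\big(o_T(Z)+\sqrt\tau\sup_T|Z|\big).$$

These bound the edge terms of $E^+(w)$. Finally, $q(w)=q(v-\Pi_\tau\Psi)\lesssim J^2E(v)$ by Lemma 1. □

**Lemma 6.** *Assume (MA) and (GR). Then $\mathcal R$ is well defined, and $E^+(\mathcal R\varphi)\lesssim\mathcal P(\varphi)$. Every $w\in V_h$ equals $\mathcal R\varphi$ with $\mathcal P(\varphi)\lesssim E^+(w)$.*

**Proof.** By (6), $w=\sum_\alpha\Theta_\alpha(\theta_\alpha w)$, since both orientations of an edge contribute. By bounded overlap, it suffices to prove two statements for each $\alpha$:

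- **(a)** $E^+(\mathcal R_\alpha\varphi)\lesssim\mathcal P_\alpha(\varphi)$.
- **(b)** $\Theta_\alpha(\theta_\alpha w)=\mathcal R_\alpha\varphi$ for some $\varphi$ with $\mathcal P_\alpha(\varphi)\lesssim\sum_{T\in\mathcal T_\alpha}E_T^+(w)$.

*Step 1: restriction.* Edges of $\mathcal E_\alpha$ have length $\approx L$. The difference $w_{ab}-w_{a'b}$ equals $w_{aa'}\pm D_{aa',ab}w$, with $|a-a'|\lesssim L$. The four-term difference is $D_{aa',bb'}w$. Therefore

$$g_T(w|_{\mathcal E_\alpha})\lesssim E_T^+(w).\tag{13}$$

*Step 2: cutoff.* Let $m_T^2=g_T(\psi)/|T|$. For vertices $a,b$ of $T$, put $\hat\psi_{ab}=\theta_\alpha(a,b)\psi_{ab}$ if $(a,b)\in U\times U'$, and $\hat\psi_{ab}=0$ otherwise. For arbitrary vertices $a,a',b,b'$ of $T$, we claim that

$$\begin{gathered}\sqrt\varkappa\,|\hat\psi_{ab}|\lesssim Lm_T,\qquad\sqrt\varkappa\,|\hat\psi_{ab}-\hat\psi_{a'b}|\lesssim|a-a'|m_T,\\|\hat\psi_{ab}-\hat\psi_{a'b}-\hat\psi_{ab'}+\hat\psi_{a'b'}|\lesssim|a-a'||b-b'|m_T,\end{gathered}\tag{14}$$

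with the analogous first difference in $b$.

If $a,a'\in U$ and $b,b'\in U'$, this follows from the product rule, (6) and $\varkappa^{-1/2}\le L$. Suppose instead that one point, say $a'$, is outside its ball. Then $\hat\psi_{a'\cdot}=0$, and either $\hat\psi_{a\cdot}=0$ or $|a-a'|\gtrsim L$. Each estimate involving $a'$ then follows from the estimate of one order lower.

Since $(\Theta_\alpha\psi)_{ab}=\hat\psi_{ab}-\hat\psi_{ba}$, we obtain

$$E_T^+(\Theta_\alpha\psi)\lesssim g_T(\psi).\tag{15}$$

For an index without spindles, (15) is (a). Statement (b) follows with $\varphi=\theta_\alpha w$ by applying (13), (15) and (13) again.

From now on, let $\alpha$ have a spindle. By Lemma 4, every element of $\mathcal T_\alpha$ has diameter $\approx L$.

*Step 3: the boundary.* Since $\operatorname{dist}(U,U')\ge L/3$, we have $L\le3h$. So the elements of $\mathcal T_\alpha$ lie in $\mathbb B(o,2h)$.

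Suppose that $ab\in\mathcal E_\alpha$ is a boundary edge. By (F1), applied at $a$ and at $b$, the line $\mathbb R(b-a)$ misses the unit ball about $k(o)$. Consider the plane through the midpoint of $ab$ spanned by $k(o)$ and $k(o)\times(b-a)$. Its distance from $a$ and $b$ is at least $L/(6\|k\|_\infty)$. By the choice of $\mu$, a small translate of it is an admissible $\Sigma$.

For any boundary edge $e\in\mathcal E_\alpha$, start at $e\cap\Sigma$ and move in the direction $k(o)$. By (F1), we remain in $\Sigma\setminus\bar\Omega$ for a distance of at least $s_0\ge5h$, and so we leave $\mathbb B(o,2h)$. Hence the winding number $\psi_e$ is zero, and $\mathcal R_\alpha$ is well defined.

*Step 4: flows are differences.* The winding numbers at the two cut edges of a face differ by $\pm\varphi_F$, where $\varphi_F=0$ if $F$ is not an arc. The inner arc of a spindle therefore carries its four-term difference, up to sign.

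Conversely, every function supported on the interior edges of $\mathcal E_\alpha$ arises as a winding number. To obtain it, add the corresponding multiples of the loops around these edges. Applied to $\theta_\alpha w$, this proves (b) by (13) and (14).

For (a), all difference terms of $g_\alpha(\psi)$ are bounded by the power. Put $d_T=\max_{F\subset T}|\varphi_F|/|e_F|$, with the maximum taken over cut faces. Then $\varkappa\sum_T|T|d_T^2\le\mathcal P_\alpha(\varphi)$. By (15), it remains to prove

$$\sum_{T\in\mathcal T_\alpha}|T|\max_{e\subset T,\ e\in\mathcal E_\alpha}\psi_e^2\lesssim L^2\sum_{T\in\mathcal T_\alpha}|T|d_T^2.\tag{16}$$

*Step 5: a Poincaré inequality on $\Sigma$.* On the cut edges of $T$, the oscillation of $\psi$ is $\lesssim Ld_T$.

All cut edges of $T$ outside $\mathcal E_\alpha$ carry the same value $c_T$. Indeed, two such edges with a common vertex span a face that is not an arc. If two such edges are opposite, one of the remaining two cut edges is also outside $\mathcal E_\alpha$, and it links them. If all cut edges of $T$ are in $\mathcal E_\alpha$, let $c_T$ be any one of their values.

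Put $t=I_h\min\{1,\operatorname{dist}(\cdot,U)/\operatorname{dist}(U,U')\}$, so that $|\nabla t|\lesssim1/L$. Both balls are at distance $\approx L$ from $\Sigma$. Hence there is $c_0\gtrsim1$ such that, on the intersection of $\Sigma$ with any simplex whose vertices all lie in $U\cup U'$,

$$\sum_{ab\in\mathcal E_\alpha}\lambda_a\lambda_b=t(1-t)\ge c_0.\tag{17}$$

On $T\cap\Sigma$, for $T\in\mathcal T_\alpha$, define

$$W=c_T+\frac{N_T}{\max\{t(1-t),c_0\}},\qquad N_T=\sum_{ab\in\mathcal E_\alpha}\lambda_a\lambda_b(\psi_{ab}-c_T).$$

On the rest of $\Sigma$, let $W$ be the winding number, which is locally constant there.

The pieces agree across each cut face. If the face has a cut edge outside $\mathcal E_\alpha$, that edge fixes the same constant on both sides. Otherwise $c_T$ cancels by (17). On a boundary face containing an edge of $\mathcal E_\alpha$, both sides give zero by Step 3. Thus $W\in H^1(\Sigma)$, and its support has diameter $\lesssim L$.

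Extend the coefficients $\psi_{ab}-c_T$ by zero to all ordered pairs of vertices of $T$. Replacing one vertex $a$ of a pair by $a'$ changes the coefficient by $\lesssim|a-a'|d_T$. If $a$ and $a'$ are on the same side of $\Sigma$, this holds because the change is zero or a face flow. If they are on opposite sides and the change is nonzero, then $|a-a'|\gtrsim L$, and the oscillation bound applies.

By (3), $|\nabla N_T|\lesssim d_T$. Since also $|N_T|\lesssim Ld_T$, we get

$$|\nabla W|\lesssim d_T,\qquad|W-\psi_e|\lesssim Ld_T\quad\text{on }T\cap\Sigma$$

for every cut edge $e\subset T$.

The convex set $T$ extends a distance $\approx L$ on both sides of $\Sigma$. Concavity of the square root of its cross-sectional area gives $\operatorname{area}(T\cap\Sigma)\approx|T|/L$. Now (16) follows from $\int_\Sigma W^2\lesssim L^2\int_\Sigma|\nabla W|^2$. □

### 3.6. Spectrum and Cost

**Theorem 2 (Spectral theorem).** *Let $\Omega$ be a Lipschitz polyhedron with connected boundary, let $h\le h_0$, and assume (MA).*

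1. *Under (RES), the spectrum of $BH$ lies in $[(C\Lambda)^{-1},C\Lambda]$, where $\Lambda=1+(1+\tau)h^2J^3\lesssim J^3$.*
2. *Under (GR), the spectrum of $BH$ lies in $[(CJ^2)^{-1},C]$ for every $\tau>0$.*

*The constant $C$ depends only on $\Omega,\bar\nu,\vartheta,\gamma$.*

**Proof.** By Lemmas 3, 5 and 6, the ranges of $G$, $\Pi_\tau$ and $\mathcal R$ span $V_h$. The auxiliary space identity [9] for (7) reads

$$v^TB^{-1}v=\min\big\{\tau\|\nabla p\|_D^2+\|\Psi\|_{L_\tau}^2+\mathcal P(\varphi):\ v=\nabla p+\Pi_\tau\Psi+\mathcal R\varphi\big\}.$$

Under (RES), Lemmas 1 and 3 place this minimum between constant multiples of $E(v)/\Lambda$ and $\Lambda E(v)$. Under (GR), Lemmas 1, 5 and 6 place it between constant multiples of $E(v)$ and $J^2E(v)$. □

For the cost we use the theorem of Spielman and Teng [18]. Let $A$ be an SDD matrix with $N$ nonzero entries. Their randomized algorithm computes $\tilde x$ with $\|\tilde x-A^\dagger f\|_A\le\eta\|A^\dagger f\|_A$ in expected time $O(N\log^{c'}N\log(1/\eta))$, for an absolute constant $c'$.

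**Theorem 3 (Cost theorem).** *In either case of Theorem 2, and for $0<\delta\le1/2$, system (1) can be solved to relative error $\delta$ in the $I\otimes H$ norm with an expected*

$$O\big(nJ^c\log(1/\delta)\big)$$

*exact arithmetic operations, including setup. The exponent $c$ is absolute.*

**Proof.** By (3), $\log n\lesssim J$. The networks are built by sorting, and their total size is $O(n)$. By Theorems 1 and 2, we need $O(\log(1/\delta))$ outer steps, each with $m=O(J^3)$ inner steps. It remains to apply $\mathcal R$ and to control the inexact solves.

*Applying $\mathcal R$ in the graded case.* A plane sweep finds the regions of each planar drawing. The winding numbers are sums of flows along a spanning tree of these regions, rooted at the unbounded one.

*Applying $\mathcal R$ in the resolving case.* We must find a potential of a given curl. Order the vertices by a generic linear height, and choose one descending edge at each interior vertex. These edges form a forest rooted on $\Gamma$, so exactly one potential vanishes on them.

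Process the vertices in ascending order. Two descending edges $ab,ac$ that span a face determine each other through its flux and the known value on $bc$. The classes of descending edges linked in this way correspond to the components of the part of $\bar\Omega$ that is near $a$ and below it.

At an interior vertex there is one class, and it contains the chosen edge. At a boundary vertex, a component that meets $\Gamma$ contains a descending boundary edge, whose value is zero. A component that does not meet $\Gamma$ is the entire lower half-ball, and then $a$ is a corner of $\Omega$. So only $O(1)$ values are unknown. We carry them as parameters and determine them from the face equations at the end. One solve with $L_0$ then gives the potential of least $D$-norm.

Apart from that solve, both procedures are sequences of $O(n)$ linear operations. Their transposes have the same cost.

*Inexact solves.* Extend $\mathcal R$ to arbitrary flows by first restoring conservation along a spanning forest of each network. All resistances are within a factor $h_{\min}^{-C}$ of $1+\tau$, so this correction has norm at most $h_{\min}^{-C}$ in the power norm. Summation along the forest of descending edges shows that the potential above has $D$-norm at most $h_{\min}^{-C}$ times the least one.

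Consequently, SDD solves of accuracy $\eta$ compute $Br$ with an $H$-norm error of at most $\eta h_{\min}^{-C}\|r\|_{H^{-1}}$. The Chebyshev recurrence amplifies errors by at most $C^m$. Taking $\log(1/\eta)=CJ^3$ keeps the outer contraction factor below $0.9$. The bound of [18] completes the proof. □

## 4. Examples

The examples are analytical, and no computations are reported.

**Example 1.** Cut each box of a tensor-product grid into six tetrahedra around its main diagonal. Each tetrahedron has three mutually orthogonal edges, so (MA) holds with $\vartheta=1$. If adjacent intervals have bounded ratio, as in geometric grading, then (GR) holds. Otherwise, as on Shishkin grids, the theorems apply under (RES). The same conclusions hold, with a different $\vartheta$, for subdivided prisms over a shape-regular planar mesh refined towards a re-entrant corner.

**Example 2.** Subdivide in this way the uniform $N\times N\times N_0$ grid of the unit cube. Here $N_0$ is fixed and large, and $N\ge N_0$. Conditions (MA) and (GR) hold uniformly in $N$. Take $\nu=1$ and $\tau=1$. By Theorem 2, the NS preconditioner has condition number $O(\log^2N)$.

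By (5), the diagonal entries of $M$ on vertical edges are $\gtrsim1$. For $v=\nabla I_h\prod_i\sin\pi x_i$, we have $v^TMv\lesssim1$ and $v^T\operatorname{diag}(M)v\gtrsim N^2$. Thus $M$ has condition number $\gtrsim N^2$ under every diagonal scaling. The TBS convergence bound of [1] is therefore at least $1-C/N$ for every parameter.

The next theorem shows that the networks cannot be replaced by a block smoother with small blocks.

**Theorem 4.** *In Example 2, let*

$$B_{HX}=B_{\rm loc}+GX_1G^T+\Pi X_2\Pi^T,$$

*where $X_1$ and $X_2$ are arbitrary positive semidefinite matrices on $W_h$ and $W_h^3$. Let $B_{\rm loc}$ be a sum of exact solves with $H$ on blocks of at most $\ell$ edges, with each interior edge in at least one and at most $\ell$ blocks. Then $B_{HX}H$ has condition number $\gtrsim N^2/\ell^3$.*

**Proof.** Fix one layer. Write $i$ for a vertex of its lower plane and $i'$ for the vertex above it, and order the planar vertices componentwise. The prism over a triangle $1<2<3$ consists of the tetrahedra $(1,1',2',3')$, $(1,2,2',3')$ and $(1,2,3,3')$. For a planar edge with $i<j$, define

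$$w_{ij}(v)=v_{ij'}-\tfrac12(v_{ii'}+v_{jj'}+v_{ij}+v_{i'j'}).$$

Let $r(v)$ be the sum of $w_{ij}(v)$ over the planar edges in the $x_1$ direction.

Direct substitution gives $w_{ij}(\nabla p)=0$ and

$$w_{ij}(\Pi\Psi)=\tfrac14(j'-i)\cdot\big(\Psi(i)-\Psi(j)-\Psi(i')+\Psi(j')\big).$$

The latter telescopes to zero along each row. So $r$ annihilates both nodal spaces, and $r^TB_{HX}r=r^TB_{\rm loc}r$.

The circulation $w_{12}+w_{23}-w_{13}$ equals $D_{12,2'3'}v$ minus the mean of the circulations of $v$ on the two horizontal faces. It is therefore bounded by a constant times the integral of $|\operatorname{curl}v|$ over the prism. Since $w$ vanishes on the boundary of the square, the discrete Stokes formula bounds each row sum by $C\|\operatorname{curl}v\|_{L^1}$.

If $v$ is supported on a block of $\ell_j\le\ell$ edges, at most $\ell$ row sums are nonzero, and the support has volume $\lesssim\ell_jN^{-2}$. Hence $r(v)^2\lesssim\ell^2\ell_jN^{-2}E(v)$. Since $\sum_j\ell_j\lesssim\ell N^2$, we get $r^TB_{HX}r\lesssim\ell^3$.

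Now set $v_{ij'}=\int_i^j\sin\pi x_1\sin\pi x_2\,dx_1$ for $i<j$, and set all other edge values to zero. All values are $O(N^{-1})$, and $D_{ef}v=O(N^{-2})$ when $e$ and $f$ are both horizontal. By (5), $E(v)\lesssim1$, while $r(v)\gtrsim N$. So $r^TH^{-1}r\gtrsim N^2$, and $\lambda_{\min}(B_{HX}H)\lesssim\ell^3/N^2$. An exact block solve gives $\lambda_{\max}(B_{HX}H)\ge1$. □

## 5. Conclusions

For lowest-order edge elements on a Lipschitz polyhedron with connected boundary and $h\le h_0$, shape regularity is not needed to solve (1) in nearly linear time. The maximum angle condition suffices when the mesh resolves the length $\tau^{-1/2}$. On graded meshes it suffices for all frequencies and regularization parameters. Theorem 2 concerns $H$ alone, so it also supplies inner solvers for other block preconditioners and for implicit time steps of the eddy current equation.

We have not proved a parameter-uniform bound for maximum-angle meshes that are neither graded nor resolving. We also do not know whether the factors of $J$ can be removed.

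## References

1. Li, Y.-R.; Shao, X.-H.; Li, S.-Y. New preconditioned iteration method solving the special linear system from the PDE-constrained optimal control problem. *Mathematics* 2021, 9, 510.
2. Bai, Z.-Z.; Golub, G.H.; Ng, M.K. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.* 2003, 24, 603–626.
3. Kolmbauer, M.; Langer, U. A robust preconditioned MinRes solver for distributed time-periodic eddy current optimal control problems. *SIAM J. Sci. Comput.* 2012, 34, B785–B809.
4. Bai, Z.-Z.; Benzi, M.; Chen, F.; Wang, Z.-Q. Preconditioned MHSS iteration methods for a class of block two-by-two linear systems with applications to distributed control problems. *IMA J. Numer. Anal.* 2013, 33, 343–369.
5. Zheng, Z.; Zhang, G.-F.; Zhu, M.-Z. A block alternating splitting iteration method for a class of block two-by-two complex linear systems. *J. Comput. Appl. Math.* 2015, 288, 203–214.
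6. Axelsson, O.; Liang, Z.-Z. A note on preconditioning methods for time-periodic eddy current optimal control problems. *J. Comput. Appl. Math.* 2019, 352, 262–277.
7. Hiptmair, R. Multigrid method for Maxwell's equations. *SIAM J. Numer. Anal.* 1998, 36, 204–225.
8. Arnold, D.N.; Falk, R.S.; Winther, R. Multigrid in H(div) and H(curl). *Numer. Math.* 2000, 85, 197–217.
9. Hiptmair, R.; Xu, J. Nodal auxiliary space preconditioning in H(curl) and H(div) spaces. *SIAM J. Numer. Anal.* 2007, 45, 2483–2509.
10. Nicaise, S. Edge elements on anisotropic meshes and approximation of the Maxwell equations. *SIAM J. Numer. Anal.* 2001, 39, 784–816.
11. Buffa, A.; Costabel, M.; Dauge, M. Algebraic convergence for anisotropic edge elements in polyhedral domains. *Numer. Math.* 2005, 101, 29–65.
12. Börm, S. Tensor product multigrid for Maxwell's equation with aligned anisotropy. *Computing* 2001, 66, 321–342.
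13. Napov, A.; Perrussel, R. Algebraic analysis of two-level multigrid methods for edge elements. *Electron. Trans. Numer. Anal.* 2019, 51, 387–411.
14. Boon, W.; Nilsson, E. Nodal auxiliary space preconditioners for mixed virtual element methods. arXiv:2404.12823, 2024.
15. Tuminaro, R.; Glusa, C. A structure preserving H-curl algebraic multigrid method for the eddy current equations. arXiv:2506.08284, 2025.
16. Boman, E.G.; Hendrickson, B.; Vavasis, S. Solving elliptic finite element systems in near-linear time with support preconditioners. *SIAM J. Numer. Anal.* 2008, 46, 3264–3284.
17. Cohen, M.B.; Fasy, B.T.; Miller, G.L.; Nayyeri, A.; Peng, R.; Walkington, N. Solving 1-Laplacians in nearly linear time: Collapsing and expanding a topological ball. *Proc. SODA* 2014, 204–216.
18. Spielman, D.A.; Teng, S.-H. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 2014, 35, 835–885.
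19. Křížek, M. On the maximum angle condition for linear tetrahedral elements. *SIAM J. Numer. Anal.* 1992, 29, 513–520.
20. Ern, A.; Guermond, J.-L. Mollification in strongly Lipschitz domains with application to continuous and discrete de Rham complexes. *Comput. Methods Appl. Math.* 2016, 16, 51–75.
21. Amrouche, C.; Bernardi, C.; Dauge, M.; Girault, V. Vector potentials in three-dimensional non-smooth domains. *Math. Methods Appl. Sci.* 1998, 21, 823–864.
22. Costabel, M.; McIntosh, A. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.* 2010, 265, 297–320.
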